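# Selecting the Order of Particle Dynamics from Data: Identifiability and Detection of Inertia from Two Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when data can distinguish a first-order system of interacting agents from a second-order one if the energy and alignment kernels are unknown functions. The hard case is a small mass, because velocities then become functions of positions. For $N\ge3$ agents with linear friction in dimension $d\ge2$, we prove three results. First, two models that share one trajectory through each configuration have proportional equations of relative motion, unless both admit the same exponential dilation. This needs no assumption on the velocities, and it fails for $N=2$ and for $d=1$. Second, the map from one frame of positions to a later frame satisfies an inequality involving neither kernel. Outside the same exceptional family, equality holds exactly when the mass is zero. Third, for sufficiently smooth kernels, $M$ noisy pairs of frames detect a mass of size $M^{-1/2+\epsilon}$, even though the frames are much farther apart than the relaxation time. The exponent $1/2$ is optimal.

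## 1. Introduction

Opinions and cells are usually modeled by first-order equations, and flocks and schools by second-order ones. Feng, Kulick and Tang [1] treat both within one family. With linear friction as the non-collective force, it reads

$$
m\ddot x_i+\gamma\dot x_i=\frac1N\sum_{j=1}^N\big[\phi^E(r_{ij})x_{ij}+\phi^A(r_{ij})\dot x_{ij}\big],\qquad x_{ij}=x_j-x_i\in\mathbb R^d,\quad r_{ij}=|x_{ij}|. \tag{1.1}
$$

The system is first order when $m=0$. Put $A=\phi^E$ and $B=\gamma+\phi^A$. The positions $y_i$ relative to the center of mass satisfy

$$
m\ddot y_i=\frac1N\sum_j\big[A(r_{ij})x_{ij}+B(r_{ij})\dot x_{ij}\big]. \tag{1.2}
$$

We call $\theta=(m,A,B)$ a *law*. Equation (1.2) is linear in $\theta$, so relative motion can determine a law only up to a scalar factor.

### 1.1. The model selection problem

The question raised in [1] is whether trajectories reveal the order of the system and the types of interaction. Its evidence on the order is numerical. Its well-posedness analysis takes the mass as known, and it verifies the coercivity condition for velocities independent of positions.

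Order selection is difficult in the opposite situation. If $m$ is small, velocities relax to a function of the positions within a time of order $m$. The later motion solves a first-order equation, and the mass changes that equation only by $O(m)$. One must decide whether a change of two unknown functions can imitate this correction. Moreover, coercivity fails at $m=0$: by (1.2), the nonzero pair $(A,B)$ then produces zero force on all the data.

We show that there is exactly one obstruction. Fix a range of distances $[0,R]$ and define

$$
\kappa(\theta)=\inf_{g\in\mathbb R}\ \sup_{0\le r<R}\big|mg^2+B(r)g+A(r)\big|. \tag{1.3}
$$

A law is *harmonic* if $mg^2+Bg+A\equiv0$ for some constant $g$. It then admits the dilation $y_i(t)=e^{gt}y_i(0)$ from every configuration.

### 1.2. Model selection by triangles

Our proofs study three-body motions. Structurally,

- We classify all pairs of laws that can share a trajectory through every configuration, for arbitrary masses and velocities (Theorem 3.1). We also show that arbitrary non-collective forces cannot make a first-order system with a nonconstant kernel look second order (Theorem 3.2).
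- Between two frames, small changes in the size and in the shape of an equilateral triangle are multiplied by factors $P$ and $S$. For small mass we prove
$$S\ge P^{3/(2N)},$$
with equality for every first-order law. For a nonharmonic law, the largest logarithmic gap is comparable to $m$ (Theorem 3.3).
- Under a nondegeneracy condition, the map between two frames determines the mass and both kernels (Theorem 3.4).

Statistically,

- We select the order from positions alone, at a rate whose exponent tends to the optimal one as the smoothness grows (Theorem 3.5).
- With noisy velocities and no alignment, the smallest detectable mass has exactly the order $M^{-1/2}$ (Theorem 3.6 and Proposition 3.7).

### 1.3. Relevant works

Learning theory for interaction kernels is developed in [2–6]. There the order is given, and the central hypothesis is coercivity. De Silva, Zhong and Greene [7] propose a model selection procedure and validate it on benchmark systems. Hao, Maggioni and Zhong [8] identify an energy kernel up to scale from steady states, assuming that a null space is one-dimensional. Theorem 3.1 proves a property of this kind for moving data and the full triple $(m,A,B)$. Kurita and Kori [9] diagnose identifiability within fixed parametric overdamped and inertial models. We know of no earlier theorem on order selection with nonparametric kernels.

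Several ingredients are known. Massless models with alignment appear in [10], and the one-dimensional ambiguity in Section 4 is the reduction of [11]. Lemma 2.2 is a uniform version of Fenichel's theorem [12], proved with a Riccati bound of the kind used in [13]. The splitting of variational equations along a homothetic orbit is classical; see [14]. Recovering a flow on an interval from one of its maps goes back to Szekeres [15]. Combining least squares, interpolation and a stability estimate is standard in inverse problems [16].

### 1.4. Notation and preliminaries

We write $X=(x_i)\in\mathbb R^{dN}$, $V=\dot X$ and $Q=[-R,R]^{dN}$. Except in Section 4, we assume $N\ge3$ and $d\ge2$. Set

$$w=2/N,\qquad \omega=3/(2N).$$

Constants $c,C>0$ may depend on the fixed parameters, including $N$. They do not depend on $M$, on the model within its class, or on the distribution of the trials.

We use the standard interpolation inequalities [17]. On a cube in $\mathbb R^n$, if $\|h\|_{C^s}\le C$ and $0\le k<s$, then

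$$
\|h\|_{C^k}\le C'\|h\|_\infty^{1-k/s},\qquad \|h\|_{C^k}\le C'\|h\|_{L^2}^{(s-k)/(s+n/2)}. \tag{1.4}
$$

We also use two facts from [18]. A bounded subset of $C^s$ on an interval has a uniform $\delta$-net of log-cardinality $O(\delta^{-1/s})$. On a class of events of VC dimension $o(M)$, the empirical frequencies of $M$ samples converge uniformly, in probability, to the true probabilities.

## 2. Methodology

### 2.1. Models and observations

**Assumption 2.1.** Take $\gamma=1$, and fix an integer $s\ge8$ and constants $m_1,\Lambda>0$ and $R_1\ge R$. The class $\Theta$ consists of the models with $0\le m\le m_1$ and $\phi^A\ge0$ for which $\phi^E(|x|)$ and $\phi^A(|x|)$ have $C^{s+2}(\mathbb R^d)$ norm at most $\Lambda$ and vanish for $|x|\ge R_1$.

For these models, (1.1) takes the form

$$m\dot V=f(X)-\mathbf B(X)V. \tag{2.1}$$

Here $f$ is the energy force, and $\mathbf B$ is the identity plus a graph Laplacian with nonnegative weights. Thus $\mathbf B\ge I$, and $f$ and $\mathbf B$ are bounded in $C^{s+2}$.

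Fix $\tau,T,\sigma,\rho_0>0$ and $V_0\ge\sup_\Theta\|f\|_\infty$. A *trial* is a random solution of (2.1) on $[-\tau,T]$ such that

- $|V(-\tau)|\le V_0$;
- the distribution of $X(0)$ dominates $\rho_0$ times Lebesgue measure on $Q$.

Its distribution is otherwise arbitrary and unknown. In each of $M$ i.i.d. trials we observe

$$X(0),\qquad Y_l=X(t_l)+\sigma\varepsilon_l,\qquad t_l=lT/L,\quad l=1,\dots,L.$$

The $\varepsilon_l$ are independent standard Gaussian vectors, independent of the trial. The case $L=1$ consists of two frames.

### 2.2. Relaxed motions

**Lemma 2.2.** There is $m_0>0$ such that every $\theta\in\Theta$ with $m\le m_0$ has a vector field $H_\theta$ on $\mathbb R^{dN}$ with the following properties.

1. $\|H_\theta\|_\infty\le V_0$, $\|H_\theta\|_{C^s}\le C$, and $m\,DH_\theta H_\theta+\mathbf BH_\theta=f$.
2. Every trial satisfies $|V(t)-H_\theta(X(t))|\le Ce^{-\tau/(2m)}$ for $t\ge0$. The bound is read as zero when $m=0$.
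3. $\|H_\theta-H_{\tilde\theta}\|_\infty\le C(|m-\tilde m|+\|A-\tilde A\|_\infty+\|B-\tilde B\|_\infty)$.
4. $H_\theta$ is tangent to the plane $\mathcal P$ and the line $\mathcal L$ defined below.

We call the integral curves of $H_\theta$ *relaxed motions*. By property 1 they solve (2.1). Their flow is $\Phi_\theta^t$, and $\Phi_\theta=\Phi^T_\theta$ is the *frame map*. We decrease $m_0$ when needed, independently of $T$.

### 2.3. The inertia index

Let $\mathcal P$ consist of the configurations with center of mass zero and

$$x_3=\dots=x_N,\qquad x_1-x_N=\eta e_2+\xi e_1,\qquad x_2-x_N=\eta e_2-\xi e_1.$$

Let $\mathcal L\subset\mathcal P$ be the line $\eta=\sqrt3\,\xi$ of equilateral triangles. For $\xi,\eta>0$, use as coordinates the leg length $r=(\xi^2+\eta^2)^{1/2}$ and the shape $\zeta=\log(\sqrt3\,\xi/\eta)$.

Write the frame map as $(r,\zeta)\mapsto(r_T,\zeta_T)$. At $\zeta=0$ define

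$$
P(r)=\frac{\partial\log r_T}{\partial\log r},\qquad S(r)=\frac{\partial\zeta_T}{\partial\zeta},\qquad \mathcal I_\theta(r)=\log S(r)-\omega\log P(r).
$$

The *inertia index* $\mathcal I_\theta$ is computed from the frame map alone. We write the relaxed motion on $\mathcal L$ as $\dot r=u(r)=rg(r)$.

### 2.4. Model selection for the order of the system

Put

$$\delta=M^{-s/(2s+1)},\qquad \alpha=\Big(1-\frac7s\Big)\frac{s-2}{s+dN/2}.$$

Let $\mathcal N\subset\Theta$ be the product of a $\delta$-grid of $[0,m_0]$ containing zero and a uniform $\delta$-net of the kernel pairs. We can arrange that $\log|\mathcal N|\le CM\delta^2$. Below, $\mathbb E_M$ denotes the average over trials, and $C_0$ is a sufficiently large constant.

**Algorithm 1.**

1. Choose $\hat\theta\in\mathcal N$ minimizing $\mathbb E_M|Y_L-\Phi_{\hat\theta}(X(0))|^2$.
2. Compute the excess residual of the best first-order fit:
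$$\mathcal G=\min_{\theta'\in\mathcal N,\ m'=0}\ \mathbb E_M\sum_{l=1}^L|Y_l-\Phi_{\theta'}^{t_l}(X(0))|^2-\sigma^2dNL.$$
3. Select second order if $\sup_{0<r\le R}\mathcal I_{\hat\theta}(r)>C_0\delta^\alpha$ or $\mathcal G>\delta$. Otherwise select first order.

## 3. Theoretical analysis

All proofs are in the appendices.

### 3.1. Well-posedness

This subsection does not use Assumption 2.1.

**Theorem 3.1 (Identifiability).** Let $\theta,\theta'\in\mathbb R\times C^1[0,R)\times C^1[0,R)$ be linearly independent laws. The following are equivalent.

(i) Every configuration of diameter less than $R$ is the initial point of a $C^2$ curve that satisfies (1.2) for both laws on some time interval.

(ii) Both laws are harmonic on $[0,R)$, with the same constant $g$.

The velocities in (i) may depend on the configuration in any way. Thus one short trajectory through each configuration determines a nonharmonic law up to scale. In particular, it determines whether $m=0$, whether $\phi^E\equiv0$, and whether $\phi^A$ is constant. A constant alignment kernel acts on relative motion exactly as friction does.

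The next result allows unknown, agent-dependent forces. It includes the stubborn agents of [1] and competitors with smooth self-propulsion.

**Theorem 3.2 (Arbitrary non-collective forces).** Let $\phi\in C^1[0,R)$ be nonconstant and let $G_i\in C^1$. Consider the local solutions of

$$\dot x_i=G_i(x_i)+\frac1N\sum_j\phi(r_{ij})x_{ij}$$

through the configurations of diameter less than $R$. There are no masses $m_i>0$, forces $F_i\in C^1$ and functions $\tilde\phi^E,\tilde\phi^A$ for which all these solutions satisfy

$$m_i\ddot x_i=F_i(x_i,\dot x_i)+\frac1N\sum_j\big[\tilde\phi^E(r_{ij})x_{ij}+\tilde\phi^A(r_{ij})\dot x_{ij}\big].$$

### 3.2. The inertia inequality

**Theorem 3.3.** Let $\theta\in\Theta$ have $m\le m_0$, and let $T>0$ be arbitrary. Then

$$c\,m\,|rg'(r)|^4\le\mathcal I_\theta(r)\le C\,m\qquad(0<r\le R),$$

and

$$\sup_{0<r\le R}\mathcal I_\theta(r)\ge c\,\kappa(\theta)^8\,m.$$

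In particular $S\ge P^{3/(2N)}$. For a nonharmonic law, equality holds at every $r$ if and only if $m=0$.

**Theorem 3.4 (Recovery from two frames).** Suppose $R_1=R$, and let $\theta,\tilde\theta\in\Theta$ have masses at most $m_0$. Then

$$
\sup_{0<r\le R}|rg'(r)|^3\left(\Big|\frac mB-\frac{\tilde m}{\tilde B}\Big|+\Big|\frac AB-\frac{\tilde A}{\tilde B}\Big|\right)(r)\le C\|\Phi_\theta-\Phi_{\tilde\theta}\|_{C^2(Q)}^{1-7/s}. \tag{3.1}
$$

If $m>0$ and $\theta$ is harmonic on no subinterval of $(0,R)$, then $\Phi_\theta=\Phi_{\tilde\theta}$ on $Q$ implies $\theta=\tilde\theta$.

The ratio $m/B(r)$ is the relaxation time at distance $r$. It equals $m$ when there is no alignment.

### 3.3. The smallest detectable mass

**Theorem 3.5.** Fix $\kappa_0>0$. There are $m_*\in(0,m_0]$ and $L_0$ such that, for fixed $L$ and every $\theta\in\Theta$, each of the following holds with probability at least $1-C\exp(-cM^{1/(2s+1)})$.

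(a) If $m=0$, Algorithm 1 selects first order.

(b) If $\kappa(\theta)\ge\kappa_0$ and $C\delta^\alpha\le m\le m_*$, it selects second order. This holds already for $L=1$.

(c) If $\kappa(\theta)\ge\kappa_0$, $m_*\le m\le m_1$ and $L\ge L_0$, it selects second order.

(d) If $R_1=R$ and $m\le m_0$, the left side of (3.1) with $\tilde\theta=\hat\theta$ is at most $C(\delta+e^{-\tau/(2m)})^\alpha$.

For every $\epsilon>0$, we have $\delta^\alpha\le M^{-1/2+\epsilon}$ once $s$ is large enough. The frame interval stays fixed as the detectable mass tends to zero.

If velocities are measured and alignment is excluded, as in the order selection experiment of [1], there is no loss in the exponent. The value $s=8$ then suffices for every $N$.

**Theorem 3.6.** Restrict $\Theta$ to $\phi^A\equiv0$, and observe $X(0)$ and $Y=V(0)+\sigma\varepsilon$ in each trial. Given $\kappa_0,\epsilon>0$, there are $m_*,C>0$ and a test with the following property for all large $M$. Its error probability is at most $\epsilon$ when $m=0$, and also when $\kappa(\theta)\ge\kappa_0$ and $CM^{-1/2}\le m\le m_*$.

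**Proposition 3.7.** In either observation scheme, fix admissible kernels. There is $c>0$ such that, for every $0<m\le cM^{-1/2}$, there are admissible trials with masses $0$ and $m$ for which the two error probabilities of every test sum to at least $1/2$.

This lower bound holds even when the kernels are known. Taking $\phi^A=0$ and $\phi^E$ with oscillation at least $2\kappa_0$ on $[0,R]$ ensures $\kappa(\theta)\ge\kappa_0$.

## 4. Examples

**Two agents.** Let $N=2$ and consider a first-order law $(0,A,B)$ with smooth kernels and $B>0$. Put $g=-A/B$. Then $\dot x_{12}=gx_{12}$ and $\ddot x_{12}=g\,(rg)'x_{12}$. Every trajectory therefore also obeys $(m,\,A-mg(rg)',\,B)$, for every $m$.

**Opinion dynamics on the line.** Let $d=1$ and consider $(0,\phi,1)$ with $\phi$ smooth. Differentiating the equation gives the Cucker–Smale law $(1,0,(r\phi)')$, as in [11]. Every trajectory therefore obeys $(m,\phi,1+m(r\phi)')$, for every $m$. So the assumption $\phi^A\equiv0$ in the one-dimensional experiment of [1] cannot simply be dropped.

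**A triangle at equilibrium.** Let $N=3$, $\phi^A=0$, $\phi^E(r_*)=0$ and $k=r_*(\phi^E)'(r_*)$. By (D.2) below, the growth rates of size and shape are the small roots of $m\mu^2+\mu+k=0$ and $m\mu^2+\mu+k/2=0$. Hence

$$\mathcal I_\theta(r_*)=T\big(mk^2/4+O(m^2)\big).$$

The effect of the mass accumulates over the whole interval between the frames.

## 5. Final remarks and future work

Three agents in the plane reveal their inertia long after their initial velocities have been forgotten. The exceptions are the harmonic laws.

Our statistical results concern fixed $N$, linear friction and an exactly observed first frame. We have not optimized the dependence on $N$, and the search over $\mathcal N$ is not an efficient algorithm. For position data, we do not know whether the exact rate $M^{-1/2}$ is attainable at fixed smoothness. Order selection from a single movie of a large swarm is another natural question.

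## Appendix A. Proof of Theorem 3.1

The dilation $y_i(t)=e^{gt}y_i(0)$ shows that (ii) implies (i).

Assume (i). The chosen curves obey every law in the span of $\theta$ and $\theta'$. Choose a basis $(0,a,b)$, $(m,A,B)$ of this span with $m\in\{0,1\}$. It suffices to prove (ii) for this basis.

Let $r,\ell\in(0,R)$ with $\ell<2r$. Place agents $3,\dots,N$ at one point. Place agents 1 and 2 at distance $r$ from that point and at distance $\ell$ from each other. Along the chosen curve, define the vectors

$$\xi=\frac{x_1-x_2}2,\qquad \eta=\frac{x_1+x_2}2-\frac1{N-2}\sum_{k\ge3}x_k.$$

At time zero they are nonzero and orthogonal, with $|\xi|=\ell/2$ and $|\xi|^2+|\eta|^2=r^2$. For a function $h$, write $h_w=(1-w)h(r)+wh(\ell)$. Taking the same combinations of (1.2) gives, at time zero,

$$a(r)\eta+b(r)\dot\eta=0,\qquad a_w\xi+b_w\dot\xi=0, \tag{A.1}$$

$$m\ddot\eta+B(r)\dot\eta+A(r)\eta=0,\qquad m\ddot\xi+B_w\dot\xi+A_w\xi=0. \tag{A.2}$$

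**Step 1: the case $m=0$.** Put $p=(b,B)$. The $\eta$-equations show that $(a,A)(r)=-g(r)p(r)$ for some scalar $g(r)$. With $\lambda=\dot\xi\cdot\xi/|\xi|^2$, the $\xi$-equations give

$$(1-w)(\lambda-g(r))\,p(r)+w(\lambda-g(\ell))\,p(\ell)=0.$$

Any two distances can be used, by taking the smaller one as $\ell$. Hence $g(r)=g(\ell)$ whenever $p(r)$ and $p(\ell)$ are linearly independent.

The values of $p$ span $\mathbb R^2$, since the laws are independent. Two parallel nonzero values can therefore be compared with a third value. So $g$ is constant on $\{p\ne0\}$, which proves (ii).

From now on $m=1$. Put $\chi_r(z)=z^2+B(r)z+A(r)$.

**Step 2: differentiating the massless law.** By (A.1), $a$ vanishes wherever $b$ does. Thus $U=\{r\in(0,R):b(r)\ne0\}$ is nonempty. Put $g=-a/b$ on $U$.

For $r\in U$ and $b_w\ne0$, we have $\dot\eta=g(r)\eta$ and $\dot\xi=\lambda\xi$, where $\lambda=-a_w/b_w$. If also $\ell\in U$, then

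$$\lambda=g(r)+\vartheta\,(g(\ell)-g(r)),\qquad \vartheta=wb(\ell)/b_w. \tag{A.3}$$

Call $r\in U$ *regular* if $(1-w)b(0)+wb(r)\ne0$ or $b'(r)=0$. The other points of $U$ are isolated, so regular points are dense.

At a regular $r$, we may replace agents $3,\dots,N$ by their mean when differentiating the massless equations of agents 1 and 2 at time zero. To see this, subtract the equations of two agents $k,k'\ge3$:

$$[(1-w)b(0)+wb(r)]\,(\dot x_k-\dot x_{k'})=0.$$

In the first case of the definition, these agents have equal velocities. In the second case, the differentiated equations are affine in their velocities and involve only the mean. In both cases their accelerations enter only through the mean.

The two legs $|\eta\pm\xi|$ have the same derivative at time zero, namely

$$\dot r=rg(r)+(\lambda-g(r))\frac{\ell^2}{4r}.$$

Also $\dot\ell=\lambda\ell$. We may therefore differentiate (A.1) using these values. This gives

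$$\ddot\eta=(g'(r)\dot r+g(r)^2)\eta,\qquad \ddot\xi=(\dot\lambda+\lambda^2)\xi,$$

where $\dot\lambda=\dot r\,\partial_r\lambda+\lambda\ell\,\partial_\ell\lambda$. Substitution in (A.2) yields two identities between explicit functions of $(r,\ell)$:

$$g'(r)\dot r+\chi_r(g(r))=0, \tag{A.4}$$

$$\dot\lambda+(1-w)\chi_r(\lambda)+w\chi_\ell(\lambda)=0. \tag{A.5}$$

Differentiate (A.4) in $\ell$ at $\ell=r$. By (A.3), the result is $wr\,g'(r)^2/4=0$. By density, $g'=0$ and $\chi_r(g(r))=0$ throughout $U$.

**Step 3: $g$ has the same value on all components of $U$.** Suppose that a component $U_1$ lies to the left of a component $U_2$, with values $g_1\ne g_2$. Take $\ell\in U_1$ and a regular $r\in U_2$, with $b_w\neq0$. Using $\chi_\ell(g_1)=\chi_r(g_2)=0$, divide (A.5) by $g_1-g_2$ to obtain

$$
\dot\vartheta+(1-w)\vartheta\,(\lambda+g_2+B(r))-w(1-\vartheta)(\lambda+g_1+B(\ell))=0, \tag{A.6}
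$$

where

$$\dot\vartheta=\frac{w(1-w)}{b_w^2}\big[b(r)b'(\ell)\lambda\ell-b(\ell)b'(r)\dot r\big].$$

Suppose $g_2\ne0$. Fix $r$ and let $\ell\uparrow\sup U_1$, where $b$ vanishes. Then (A.6) becomes

$$\frac{g_2\,\ell\,b'(\ell)}{(1-w)b(r)}=g_1+g_2+B(\ell)+O(|b(\ell)|).$$

The function $b$ is nonconstant on $U_2$, because it vanishes at $\inf U_2$. Choose two regular values of $r$ with different $b(r)$ and subtract. We get $|b'(\ell)|\le C|b(\ell)|$ near $\sup U_1$. Gronwall's inequality forces $b=0$ there, a contradiction.

Suppose $g_2=0$. Fix $\ell$ and let $r\downarrow\inf U_2>0$. Now (A.6), which extends to nonregular $r$ by continuity, becomes

$$\frac{g_1\ell^2\,b'(r)}{4wr\,b(\ell)}=g_1+B(r)+O(|b(r)|).$$

The function $\ell^2/b(\ell)$ is unbounded on $U_1$, so it takes two different values. Subtracting gives $|b'(r)|\le C|b(r)|$ near $\inf U_2$, again a contradiction.

Thus $g$ is one constant, and $a+gb\equiv0$.

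**Step 4: distances outside $\overline U$.** Let $z\in(0,R)\setminus\overline U$, and pick a regular $z'\in U$.

If $z<z'$, use $r=z'$ and $\ell=z$. Then $\lambda\equiv g$, and (A.5) gives $\chi_z(g)=0$.

If $z>z'$, use $r=z$ and $\ell=z'$. Since $a$ and $b$ vanish near $z$, the massless law gives $\dot\xi=g\xi$ for all small times. Hence $\ddot\xi=g^2\xi$, and (A.2) gives $\chi_z(g)=0$.

By continuity, $\chi_z(g)=0$ on $[0,R)$. This proves (ii). ∎

## Appendix B. Proof of Theorem 3.2

Suppose such a model exists. We use only the equation of agent $N$, so we may rescale to $m_N=1$. Put

$$K(x)=\phi(|x|)x,\qquad \mathbf C(x)=DK(x)-\tilde\phi^A(|x|)I.$$

Place agents $3,\dots,N$ at the origin and agents $1,2$ at $y,z$. Then $\dot x_N=G_N(0)+(K(y)+K(z))/N$. Differentiating the first-order equation and comparing with the second-order one gives

$$F_N(0,\dot x_N)-DG_N(0)\dot x_N=\frac1N\sum_j\big[\mathbf C(x_j)(\dot x_j-\dot x_N)-\tilde\phi^E(|x_j|)x_j\big].$$

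The left side has the form $h(K(y)+K(z))$ with $h\in C^1$. On the right, the only terms depending on both $y$ and $z$ are

$$N^{-2}\mathbf C(y)[K(z-y)-K(z)]+N^{-2}\mathbf C(z)[K(y-z)-K(y)].$$

Take the mixed difference over $(y,z)$, $(y,0)$, $(0,z)$ and $(0,0)$:

$$
\begin{aligned}
&h(K(y)+K(z))-h(K(y))-h(K(z))+h(0)\\
&\qquad=N^{-2}\,[\mathbf C(y)-\mathbf C(z)]\,[K(z-y)+K(y)-K(z)].
\end{aligned}\tag{B.1}
$$

The set $\mathcal B=\{K(y):|y|<R\}$ is a ball centered at zero. Setting $y=z$ gives $h(2p)-h(0)=2(h(p)-h(0))$ for $p\in\mathcal B$. Iterate this identity toward zero and use differentiability at zero. It follows that $h$ is affine on $2\mathcal B$, so the left side of (B.1) vanishes.

Now take $|y|=|z|=r$ and $|y-z|=\ell$, with $\ell$ near $r$. Then $\mathbf C(y)-\mathbf C(z)=\phi'(r)(yy^\top-zz^\top)/r$, and the right side of (B.1) equals

$$-\frac{\ell^2}{2rN^2}\,\phi'(r)\,(\phi(\ell)-\phi(r))\,(y+z). \tag{B.2}$$

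This is nonzero if $\phi'(r)\ne0$ and $\ell\ne r$ is close enough to $r$. That is a contradiction. ∎

## Appendix C. Proof of Lemma 2.2

For $m=0$, take $H_\theta=\mathbf B^{-1}f$. For $m>0$ we use the following consequence of $\mathbf B\ge I$:

$$
m\dot W+\mathbf BW=h\quad\Longrightarrow\quad |W(t)|\le e^{-t/m}|W(0)|+(1-e^{-t/m})\sup_{[0,t]}|h|. \tag{C.1}
$$

In particular, every trial has $|V(t)|\le V_0$ for $t\ge-\tau$.

**Release from rest.** Consider the solutions with $X(0)=X_0$ and $V(0)=0$. Let $J=\partial X/\partial X_0$. While $J$ is invertible, $Z=\dot JJ^{-1}$ satisfies

$$m\dot Z+\mathbf BZ=Df-(D\mathbf B)V-mZ^2,\qquad Z(0)=0.$$

Let $C_1$ bound $Df-(D\mathbf B)V$. If $4mC_1<1$, then (C.1) and continuity give $|Z|\le2C_1$. Since $\dot J=ZJ$, the matrix $J$ never becomes singular.

The map $X_0\mapsto X(t)$ is at bounded distance from the identity, so it is proper. Being a local diffeomorphism, it is a diffeomorphism. Thus $V(t)=H(t,X(t))$, where

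$$m(\partial_tH+DH\,H)+\mathbf BH=f,\qquad |H|\le V_0,\qquad |DH|\le2C_1.$$

Differentiate this equation $k$ times in space, for $2\le k\le s+1$. Once the lower derivatives are bounded, $W=D^kH$ satisfies the equation in (C.1) along trajectories, with $W(0)=0$ and

$$|h|\le C_k+2(k+1)C_1m|W|.$$

For small $m_0$ the last term can be absorbed. So $H(t,\cdot)$ is bounded in $C^{s+1}$, uniformly in $t$ and $m$.

**Properties 1 and 2.** For any solution of (2.1), the difference $W=V-H(t,X)$ satisfies $m\dot W=-(\mathbf B+mDH)W$. It therefore decays at least as fast as $e^{-t/(2m)}$. Applying this to solutions released from rest at time $-t'$ gives

$$\|H(t+t',\cdot)-H(t,\cdot)\|_\infty\le Ce^{-t/(2m)}.$$

Hence $H(t,\cdot)$ converges to a field $H_\theta$, in $C^s$ by interpolation. The equation shows that $\partial_tH$ also converges, and its limit must be zero. This proves property 1. The same decay estimate with $H_\theta$ in place of $H$ proves property 2.

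**Property 3.** Write $H=H_\theta$, $\tilde H=H_{\tilde\theta}$ and $W=H-\tilde H$. Then

$$m\,DW\,H+\mathbf BW=f-\tilde f-(\mathbf B-\tilde{\mathbf B})\tilde H-(m-\tilde m)D\tilde H\,\tilde H-m\,D\tilde H\,W.$$

Apply (C.1) along orbits of $H$, sending the initial time to $-\infty$. It bounds $\|W\|_\infty$ by the supremum of the right side. For $m=0$ this bound is immediate. Absorbing the last term proves property 3.

**Property 4.** The construction commutes with orthogonal maps and permutations, and it keeps the center of mass fixed. Among centered configurations, $\mathcal P$ is the fixed set of the following symmetries: permutations of $3,\dots,N$, sign changes of the coordinates beyond the second, and the sign change of the first coordinate combined with the exchange of agents 1 and 2. So $H_\theta$ is tangent to $\mathcal P$.

On $\mathcal L$ all nonzero distances are equal. A curve in $\mathcal L$ therefore solves (1.2) exactly when its signed side length solves

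$$m\ddot r+B(|r|)\dot r+A(|r|)r=0. \tag{C.2}$$

This settles $m=0$. For $m>0$, a motion released from rest on $\mathcal L$ stays there. The position map restricted to $\mathcal L$ is continuous and at bounded distance from the identity, so it is onto $\mathcal L$. Thus $H(t,\cdot)$ is tangent to $\mathcal L$, and so is its limit. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.4

Let $\psi^t$ be the flow of $u$, and put $\psi=\psi^T$. Let $n=\sqrt3\,\xi-\eta$, so that $\zeta=\log(1+n/\eta)$. Along $\mathcal L$, the growth rates of size and shape perturbations are

$$\mu_P=rg'=u'-g,\qquad \mu_S=\frac{\partial\dot\zeta}{\partial\zeta}=\frac{\partial\dot n}{\partial n}-g.$$

Put $\nu=\mu_S-\omega\mu_P$. Since $u(0)=0$, we have $g(r)=\int_0^1u'(rt)\,dt$. Lemma 2.2 therefore bounds $u$ in $C^s[0,\infty)$, and bounds $g,\mu_P,\mu_S,\nu$ in $C^{s-1}[0,\infty)$. By the definitions,

$$
\mathcal I_\theta(r)=\int_0^T\nu(\psi^tr)\,dt=\log\frac{\partial n_T}{\partial n}-(1-\omega)\log\frac{\psi(r)}r-\omega\log\psi'(r).
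$$

The three arguments of the logarithms are bounded above and away from zero, and $\psi(r)/r=\int_0^1\psi'(rt)\,dt$. Consequently,

$$\|\mathcal I_\theta-\mathcal I_{\tilde\theta}\|_{C^1[0,R]}\le C\|\Phi_\theta-\Phi_{\tilde\theta}\|_{C^2(Q)}. \tag{D.1}$$

### Proof of Theorem 3.3

Motions in $\mathcal P$ satisfy the scalar form of (A.2) at all times, with $\ell=2\xi$. Write these equations in the variables $\log\eta$ and $\log\xi$, and linearize about a relaxed motion in $\mathcal L$. Put $k=-r(A'+gB')$.

Let $z$ be a perturbation of $\log r$ within $\mathcal L$; it solves the first equation below. For a shape perturbation $\zeta$, subtract the $\eta$-equation from the $\xi$-equation and use $\log(\ell/r)=\frac34\zeta+O(\zeta^2)$. Since $\frac34w=\omega$, this gives the second:

$$m\ddot z+(B+2mg)\dot z=kz,\qquad m\ddot\zeta+(B+2mg)\dot\zeta=\omega k\zeta. \tag{D.2}$$

For perturbations among relaxed motions, $\dot z=\mu_Pz$ and $\dot\zeta=\mu_S\zeta$. Therefore

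$$m(\dot\mu_P+\mu_P^2)+(B+2mg)\mu_P=k,\qquad m(\dot\mu_S+\mu_S^2)+(B+2mg)\mu_S=\omega k.$$

Subtract $\omega$ times the first equation from the second. The function $k$ cancels, leaving

$$
m\dot\nu+\beta\nu=m\,\omega(1-\omega)\,\mu_P^2,\qquad \beta=B+m(2g+2\omega\mu_P+\nu). \tag{D.3}
$$

If $m=0$, then $\nu\equiv0$ and $\mathcal I_\theta\equiv0$.

Let $m>0$. For small $m_0\le1$ we have $\frac12\le\beta\le C$. Since $\nu$ is bounded along the entire past orbit, (D.3) gives

$$
\nu(r)=\omega(1-\omega)\int_0^\infty\exp\Big(-\frac1m\int_0^t\beta(\psi^{-t'}r)\,dt'\Big)\,\mu_P(\psi^{-t}r)^2\,dt.
$$

Thus $0\le\nu\le Cm$.

The derivative $\dot\mu_P=u\mu_P'$ is bounded. Hence $|\mu_P(\psi^tr)|\ge|\mu_P(r)|/2$ for $|t|\le c|\mu_P(r)|$. Restricting the integral to $t\le cm|\mu_P(r)|$ gives

$$\nu(r)\ge c\,m\,|\mu_P(r)|^3. \tag{D.4}$$

Integrate this along the orbit for a time $\min(T,c|\mu_P(r)|)$. Together with $0\le\nu\le Cm$, this proves the pointwise bounds.

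Finally let $e=\sup_{(0,R]}|\mu_P|$. Then $|g'(r)|\le\min(C,e/r)\le\sqrt{Ce/r}$, so $|g-g(R)|\le C\sqrt e$ on $[0,R]$. Equation (C.2) reads

$$mg^2+Bg+A=-mg\mu_P. \tag{D.5}$$

Using the constant $g(R)$ in (1.3) gives $\kappa(\theta)\le C\sqrt e$. Hence $\sup\mathcal I_\theta\ge cme^4\ge c\,m\,\kappa(\theta)^8$. If $e=0$, then (D.5) shows that the law is harmonic, which proves the last assertion. ∎

### Proof of Theorem 3.4

Let $\varepsilon=\|\Phi_\theta-\Phi_{\tilde\theta}\|_{C^2(Q)}$. A triangle of side $R$ feels no force, so $u(R)=\tilde u(R)=0$. Both flows therefore preserve $[0,R]$, and all norms below are taken on this interval.

We use the identities

$$u(\psi r)=\psi'(r)u(r),\qquad \psi(r)-r=u(r)J(r),\qquad J(r)=\int_0^T\exp\Big(\int_0^tu'(\psi^{t'}r)\,dt'\Big)dt.$$

Here $c\le\psi',J\le C$.

Fix $q\in(0,1]$, and call $r$ *slow* if $|u(r)|\le q$. Orbits are monotone. Starting from a point that is not slow, the iterates of $\psi$ therefore reach a slow point in at most $C/q$ steps. Moreover $|u|\ge cq$ at every iterate up to and including the first slow one.

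**Step 1: recovering $u$.** Put $W=\tilde u-u$. We claim that

$$\|W\|_\infty\le C\big(\varepsilon q^{-2}+q\|W\|_{C^2}\big). \tag{D.6}$$

We may assume $\varepsilon\le q^2$. Put $E=\varepsilon+q\|W\|_{C^2}$, and let $r$ be slow. Since $|\tilde u\tilde J-uJ|\le C\varepsilon$,

$$|W(r)|\le C\varepsilon+C|u(r)|\,|\tilde J(r)-J(r)|. \tag{D.7}$$

The crude bound $|\tilde J-J|\le C\|W\|_{C^1}$ gives $|W(r)|\le CE$. Up to time $T$, both orbits of $r$ stay within distance $Cq$ of $r$. On this neighborhood $|W|\le CE$ and $|\tilde u|\le Cq$. In particular, the two orbits differ by at most $CE$.

Consider $e(t)=\tilde u'(\tilde\psi^tr)-u'(\psi^tr)$. The identity $\tilde u''\tilde u-u''u=W''\tilde u+u''W$ shows that $|\dot e|\le CE$. Also

$$\int_0^Te\,dt=\log\frac{\tilde\psi'(r)}{\psi'(r)}=O(\varepsilon).$$

Hence $|e|\le CE$, and so $|\tilde J(r)-J(r)|\le CE$. By (D.7), $|W|\le C\varepsilon+CE|u|$ at slow points.

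At every point we have $W(\psi r)=\psi'(r)W(r)+O(\varepsilon)$. So $W/u$ changes by at most $C\varepsilon/q$ at each step on the way to the first slow iterate. Summing these changes proves (D.6).

If $W\ne0$, take $q=c\|W\|_\infty^{2/s}$ and use (1.4) to absorb the last term of (D.6). We obtain

$$\|W\|_\infty\le C\varepsilon^{s/(s+4)},\qquad \|W\|_{C^1}\le C\varepsilon_1,\qquad \varepsilon_1:=\varepsilon^{(s-1)/(s+4)}.$$

**Step 2: recovering $\nu$.** Put $h=\tilde\nu-\nu$ and

$$I_h=\int_0^Th\circ\psi^t\,dt=\mathcal I_{\tilde\theta}-\mathcal I_\theta-\int_0^T\big(\tilde\nu\circ\tilde\psi^t-\tilde\nu\circ\psi^t\big)\,dt.$$

By (D.1) and Step 1, $\|I_h\|_{C^1}\le C\varepsilon_1$. At slow points this gives $|h|\le C(\varepsilon_1+q\|h\|_{C^1})$. At every point, $h\circ\psi-h=uI_h'=O(\varepsilon_1)$. Iterating to a slow point gives

$$\|h\|_\infty\le C\big(\varepsilon_1/q+q\|h\|_{C^1}\big).$$

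If $h\ne0$, take $q=c\|h\|_\infty^{1/(s-1)}$ and interpolate with the $C^{s-1}$ bound. Then

$$\|h\|_{C^1}\le C\varepsilon_1^{(s-2)/s}\le C\varepsilon^{1-7/s}.$$

**Step 3: recovering the law.** Rewrite (D.3) as

$$\nu=\frac mB\,\Gamma,\qquad \Gamma=\omega(1-\omega)\mu_P^2-u\nu'-(2g+2\omega\mu_P+\nu)\nu.$$

We have $\Gamma\ge c|\mu_P|^3$. This follows from (D.4) if $m>0$, and from $\nu\equiv0$ if $m=0$. Steps 1 and 2 give $\|\tilde\Gamma-\Gamma\|_\infty\le C\varepsilon^{1-7/s}$. The identity

$$\Big(\frac{\tilde m}{\tilde B}-\frac mB\Big)\Gamma=h-\frac{\tilde m}{\tilde B}(\tilde\Gamma-\Gamma)$$

now bounds the first term of (3.1). The second term is bounded using $A/B=-g-(m/B)gu'$, which is (D.5).

Suppose finally that $m>0$, that $\theta$ is harmonic on no subinterval, and that $\varepsilon=0$. By (D.5), the set $\{g'\ne0\}$ is dense. So both ratios agree on all of $[0,R]$. Since $B(R)=\tilde B(R)=1$, we get $m=\tilde m$, and then $B=\tilde B$ and $A=\tilde A$. ∎

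## Appendix E. Proofs of the statistical results

### Proof of Theorem 3.5

By enlarging $C$, we may assume that $M$ is large. Note that $M\delta^2=M^{1/(2s+1)}$.

**Least squares.** Suppose $m\le m_0$, and put $b=\delta+e^{-\tau/(2m)}$. Let $\theta^\circ\in\mathcal N$ be nearest to $\theta$. By Lemma 2.2 and Gronwall's inequality,

$$Y_L=\Phi_{\theta^\circ}(X(0))+e+\sigma\varepsilon_L,\qquad |e|\le Cb.$$

For $\theta'\in\mathcal N$, put $\Delta=(\Phi_{\theta'}-\Phi_{\theta^\circ})(X(0))$, so that $|\Delta|\le2V_0T$. If $\theta'$ fits at least as well as $\theta^\circ$, then

$$\mathbb E_MZ\le Cb^2,\qquad Z=\tfrac12|\Delta|^2-2\sigma\langle\Delta,\varepsilon_L\rangle.$$

Integrating out the Gaussian noise and using the bound on $\Delta$ gives

$$\mathbb E\,e^{-Z/(8\sigma^2)}=\mathbb E\,e^{-|\Delta|^2/(32\sigma^2)}\le e^{-c\,\mathbb E|\Delta|^2}.$$

By Markov's inequality, $\theta'$ fits at least as well as $\theta^\circ$ with probability at most $\exp(CMb^2-cM\,\mathbb E|\Delta|^2)$.

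Take a union bound over $\mathcal N$ and use the lower bound on the distribution of $X(0)$. With probability at least $1-e^{-M\delta^2}$, we get $\|\Phi_{\hat\theta}-\Phi_\theta\|_{L^2(Q)}\le Cb$. By (1.4),

$$\|\Phi_{\hat\theta}-\Phi_\theta\|_{C^2(Q)}\le Cb^{(s-2)/(s+dN/2)}.$$

Theorem 3.4 now gives (d). Also, (D.1) gives

$$\|\mathcal I_{\hat\theta}-\mathcal I_\theta\|_\infty\le Cb^\alpha. \tag{E.1}$$

**Proof of (a).** Here $\mathcal I_\theta=0$ and $b=\delta$. For large $C_0$, (E.1) shows that the index stays below its threshold.

For each fixed massless $\theta'$, the residual in $\mathcal G$ is an average of i.i.d. uniformly subexponential variables. After subtracting $\sigma^2dNL$, its mean is

$$\mathbb E\sum_l|X(t_l)-\Phi_{\theta'}^{t_l}(X(0))|^2. \tag{E.2}$$

By Bernstein's inequality, a deviation of size $t\le1$ from this mean has probability at most $2e^{-cMt^2}$. At the nearest massless net point, (E.2) is at most $C\delta^2\le\delta/2$. Hence $\mathcal G\le\delta$ with the required probability.

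**Proof of (b).** By Theorem 3.3 and (E.1),

$$\sup\mathcal I_{\hat\theta}\ge c\kappa_0^8m-C\delta^\alpha-Ce^{-\alpha\tau/(2m)}.$$

Choose $m_*$ so that the last term is at most $c\kappa_0^8m/2$ for all $m\le m_*$. This choice does not involve $L$. The index then exceeds its threshold when $m\ge C\delta^\alpha$, with $C$ large enough.

**Proof of (c).** For a law $\theta$ with $m\ge m_*$ and a massless law $\theta'$, define

$$D(\theta,\theta',X)=\min_{|V|\le V_0}\ \max_{0\le t\le T}|X_\theta(t;X,V)-\Phi^t_{\theta'}(X)|,$$

where $X_\theta(\cdot;X,V)$ solves (2.1) with initial state $(X,V)$.

Replace the class of kernels by its closure in $C^2$, which is compact. The condition $\kappa\ge\kappa_0$ is closed, because $\kappa$ is an infimum of continuous functions. On the resulting compact set of pairs $(\theta,\theta')$, the function $D$ is continuous, and it is uniformly Lipschitz in $X$.

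The two laws are linearly independent, and $\theta$ is not harmonic. Every configuration of diameter less than $R$ has a translate in $Q$. So Theorem 3.1 gives $\max_{X\in Q}D>0$, and compactness makes this bound uniform.

By the Lipschitz bound, $D\ge c$ on a subset of $Q$ of measure at least $c$. All speeds are at most $V_0$. So for $L\ge L_0$, a discrepancy of at least $c/2$ occurs at some frame whenever $X(0)$ lies in this subset.

Thus (E.2) is bounded below by a positive constant for every massless $\theta'$. Bernstein's inequality and a union bound give $\mathcal G>\delta$, except with probability $2\exp(CM\delta^2-cM)$. ∎

### Proof of Theorem 3.6

Here $\mathbf B=I$, so $H_\theta=f-m\,DH_\theta H_\theta$. The $C^2$ bound on $H_\theta$ gives $\|H_\theta-f\|_{C^1}\le Cm$. With property 2 of Lemma 2.2, this yields

$$V(0)=(f-m\,Df\,f)(X(0))+O(m^2). \tag{E.3}$$

We use only the components of agent $N$. For a kernel $\phi$, denote these components of $f$ and $Df\,f$ by $f_\phi$ and $z_\phi$.

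For small $m_*$, the function $g\mapsto mg^2+g$ takes every value in $[-\Lambda,\Lambda]$. So $\kappa(\theta)\ge\kappa_0$ implies that $\phi=\phi^E$ has oscillation at least $2\kappa_0$ on $[0,R]$. Let $\mathcal K$ be the $C^1$ closure of the admissible kernels with this property. It is compact.

**Separation from pair forces.** Take the mixed second difference in the variables $x_1$ and $x_2$. It annihilates $f_\varphi$ for every function $\varphi$. It does not annihilate $z_\phi$ on $Q$ for $\phi\in\mathcal K$, by (B.2) with $\tilde\phi^A=0$.

By compactness, some coordinate of this difference has absolute value at least $4c_1$ on a set of arguments of measure at least $c$, uniformly in $\phi\in\mathcal K$. At each such argument, one of the four values of $z_\phi-f_\varphi$ has maximum norm at least $c_1$. Hence, for all $\phi\in\mathcal K$ and all measurable $\varphi$,

$$\mathbb P\big(|(z_\phi-f_\varphi)(X(0))|_\infty\ge c_1\big)\ge c_2. \tag{E.4}$$

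Let $\mathcal S$ be the space of the $f_\varphi$ with $\varphi$ piecewise linear on $\lceil\sqrt M\rceil$ equal subintervals of $[0,R_1]$ and zero beyond. Let $\langle\cdot,\cdot\rangle_M$ be the empirical inner product, and let $\Pi$ project the sample vectors onto the orthogonal complement of $\mathcal S$. Then $\|\Pi f_\phi\|_M\le C/M$ for every admissible $\phi$.

For fixed $\phi\in\mathcal K$, the events in (E.4) with $f_\varphi\in\mathcal S$ have VC dimension $O(\sqrt M)$. Indeed, each is a union of $2d$ nonnegativity sets of functions from spaces of dimension $O(\sqrt M)$. With probability tending to one, it follows that

$$\|\Pi z_\phi\|_M^2\ge c_3:=c_1^2c_2/2. \tag{E.5}$$

**The test.** Choose $z_1,\dots,z_J$ among the $z_\phi$, $\phi\in\mathcal K$, forming a uniform net of mesh $c_3/(2\sup_{\mathcal K}\|z_\phi\|_\infty)$. The number $J$ does not depend on $M$, so (E.5) holds for all of them with probability tending to one. Select second order when

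$$\max_j|\langle\Pi Y,z_j\rangle_M|>C_3M^{-1/2}.$$

Conditionally on the trials, the noise contributes $J$ centered Gaussian variables of variance at most $C/M$. If $m=0$, the remaining contribution is $O(1/M)$. Under the alternative, by (E.3) and (E.5), its absolute value for the nearest $z_j$ is at least

$$m(c_3/2-Cm)-C/M.$$

Choose $m_*$ so that $Cm_*\le c_3/4$. Then choose $C_3$, and the constant in the statement, large enough in terms of $\epsilon$. ∎

### Proof of Proposition 3.7

Use relaxed motions with $X(0)$ uniform on $Q$, with the same kernels and with masses $0$ and $m$. These are admissible trials. By property 3 of Lemma 2.2, the conditional means of the observations differ by at most $Cm$ in either scheme. The Kullback–Leibler divergence between the two samples is therefore at most $CMm^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. ∎
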